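# The Optimal Kernel for the TCat Model of Text Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joachims' TCat model explains why a linear Support Vector Machine (SVM) has a large margin on text. This paper asks whether any other kernel has a larger one. For binary documents, the centered linear kernel is exactly optimal among all kernels if two random documents of the same class share at most about a quarter of their words. The constant 1/4 is sharp, and below it the optimum is unique. For documents with repeated words and sufficiently large word sets, an optimal kernel is obtained by transforming each term frequency separately. Under the classical Zipf law and explicit sparsity conditions, clipping the frequencies improves the margin by a power of the document length. With one set of indicator words per class, no kernel improves on clipping asymptotically.

## 1. INTRODUCTION

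The choice of kernel is usually the main decision in applying an SVM. Text classification is an exception. Leopold and Kindermann [14] found that the transformation applied to the term frequencies matters more than the kernel does.

The TCat model of Joachims [9] describes a task by how often each class draws on each of several sets of words. He derives a lower bound on the margin of the linear kernel, and from it an error bound. This does not say whether word pairs, an RBF kernel, or some unknown representation would do better. This paper therefore asks: *which kernel has the largest margin on a given TCat-concept?* The competitors are all positive semidefinite kernels. They may depend on every parameter of the concept, but not on which words belong to which set.

Section 2 states the problem, and Section 3 bounds the margin of an arbitrary kernel. Sections 4 and 5 use this bound to find optimal kernels for binary documents and for documents with term frequencies. Section 6 adds a lower bound on the error rate itself.

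## 2. TCAT-CONCEPTS AND KERNELS

The vocabulary is $[N]=\{1,\dots,N\}$. As in [9], all documents have the same ranked term frequencies. These are integers $t_1\ge\dots\ge t_d\ge1$ with sum $l$, called the *profile* $\vec t$. Let $\Omega_j$ be the set of $j$-tuples of distinct words. Each $\xi\in\Omega_d$ defines a document $\vec x$ with $x_{\xi(r)}=t_r$ and all other entries zero. Documents are *binary* if all $t_r=1$.

**Definition 1 (TCat-Concepts [9]).** *For $TCat([p_1:n_1:f_1],\dots,[p_s:n_s:f_s])$ with $\sum f_i=N$, an assignment $G$ is a partition of $[N]$ into sets $G_i$ of size $f_i$. A document is positive if $\sum_{w\in G_i}x_w=p_i$ for all $i$, and negative if these sums equal $n_i$.*

Throughout, both classes are non-empty, $\vec p\ne\vec n$, $\max(p_i,n_i)\le f_i$, and $d\le N/2$. Write $m_i=\min(p_i,n_i)$ and

$$a=\sum_i\frac{p_i^2}{f_i},\qquad c=\sum_i\frac{n_i^2}{f_i},\qquad D=\sum_i\frac{(p_i-n_i)^2}{f_i},\qquad \kappa=\frac1{1-d/N}.$$

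The $d\times d$ matrix $A=I-\vec1\vec1^T/N$ has its eigenvalues in $\{1,1/\kappa\}$. Matrix norms are spectral unless stated otherwise, and $|\cdot|$ acts on matrices entrywise.

Let $K(\vec x,\vec x')=\Phi(\vec x)\cdot\Phi(\vec x')$ be a non-zero kernel with radius $R=\max\|\Phi(\vec x)\|$. For an assignment $G$, the largest margin $\delta$ of a hyperplane with bias is half the distance between the convex hulls of the two classes in feature space.

**Definition 2 (Optimal Kernel).** *Put $\gamma_G(K)=2\delta/R$, $\gamma(K)=\min_G\gamma_G(K)$, and $\gamma^*=\sup_K\gamma(K)$. A kernel is optimal if $\gamma(K)=\gamma^*$.*

For separable tasks, Theorem 1 of [9] bounds the expected error of the SVM after $n$ examples by

$$\frac{2R^2}{\delta^2(n+1)}\le\frac{8}{\gamma(K)^2(n+1)}.\tag{1}$$

An optimal kernel is thus one for which this guarantee is strongest.

The centered linear kernel $K_{lin}$ has $\Phi(\vec x)=\vec x-\frac lN\vec1$. Centering reduces $R$ and leaves the SVM's classifier unchanged. Let $\vec v$ equal $(p_i-n_i)/f_i$ on $G_i$. This vector is the difference of the two class centroids. Moreover, $\vec v\cdot(\vec x-\vec x')=\|\vec v\|^2=D$ for every positive $\vec x$ and negative $\vec x'$. So the hulls are at distance exactly $\sqrt D$, and

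$$\gamma(K_{lin})^2=D\,/\,\vec t^{\,T}\!A\vec t.\tag{2}$$

## 3. BOUNDING THE MARGIN OF EVERY KERNEL

Fix an assignment. Let $P$ and $Q$ be distributions on $\Omega_d$ supported on positive and negative documents, respectively. For $1\le j\le d$, define the matrix

$$M_j(\vec w,\vec r)=P\big(\xi(r_k)=w_k\ \forall k\big)-Q\big(\xi(r_k)=w_k\ \forall k\big).$$

Its rows are indexed by $\Omega_j$, and its columns by $j$-tuples of distinct ranks. It measures how the classes differ on combinations of $j$ words. Put

$$\lambda_1=\|M_1A^{-1/2}\|^2,\qquad \lambda_j=\kappa^j\|M_j\|^2\quad(j\ge2).$$

**Lemma 1 (Margin of Arbitrary Kernels).** *For every kernel, the average of $\gamma_G(K)^2$ over all assignments is at most $\max_j\lambda_j$.*

*Suppose that $\lambda_1>\lambda_j$ for all $j\ge2$ and that the average equals $\lambda_1$. Then $\|\Phi\|$ is constant, and each coordinate of $\Phi$ is a sum of functions $\xi\mapsto\sum_r\phi_r\,b(\xi(r))$ with $\sum_w b(w)=0$.*

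PROOF. Let $\nu=P-Q$. Define $T:L^2(\Omega_d)\to L^2(S_N)$, with uniform probability measures, by

$$Tg(\pi)=\sum_\xi\nu(\xi)g(\pi\xi).$$

Scale $\Phi$ so that $R=1$. The vector $\sum_\xi\nu(\xi)\Phi(\pi\xi)$ is a difference of points in the two hulls for the assignment $\pi G$. Summing over the coordinates $g$ of $\Phi$, the average of $\gamma_G^2$ is therefore at most

$$\sum_g\|Tg\|^2\le\|T\|^2\sum_g\|g\|^2\le\|T\|^2.\tag{3}$$

Since $T$ commutes with the action of $S_N$, each eigenspace of $T^*T$ is a sum of irreducible invariant subspaces. Let $W$ be one of them, with eigenvalue $\lambda$.

*Reduction to $j$-tuples.* Take the least $j\le d$ for which there is an equivariant embedding $g\mapsto\hat g$ of $W$ into $\mathbb R^{\Omega_j}$. The latter space carries the standard inner product. If $j=0$, then $W$ consists of constants and $\lambda=0$. Otherwise let $H\subseteq\mathbb R^{\Omega_j}$ consist of the functions whose sum over any one position vanishes when the other positions are fixed. Summing out a position is equivariant. By irreducibility and the minimality of $j$, the image $\hat W$ lies in $H$.

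Choose $v\in\hat W$ with $g(1,\dots,d)=\hat g\cdot v$ for all $g\in W$. Then $v$ lies in the subspace $H^0\subseteq H$ of vectors invariant under all permutations that fix $[d]$ pointwise. Write $\xi v$ for $\pi v$, where $\pi$ is any permutation extending $\xi$. Then

$$g(\xi)=\hat g\cdot\xi v,\qquad Tg(\pi)=\hat g\cdot\pi u,\qquad\text{where } u=\sum_\xi\nu(\xi)\,\xi v\in\hat W.$$

Summing $\|Tg\|^2=\lambda\|g\|^2$ as $\hat g$ runs over an orthonormal basis of $\hat W$ gives $\lambda=\|u\|^2/\|v\|^2$.

*Localization.* Take any $z\in H^0$. For $O\subseteq[j]$, let $\mu_O$ be the sum of $z^2$ over the tuples whose entries outside $[d]$ are exactly those at the positions in $O$. Let $|O|=k$ and $i\in O$, and fix all entries but the $i$-th. This entry has $d-j+k$ possible values inside $[d]$ and $N-d-k+1$ outside. The function $z$ is constant on the outside values and sums to zero over all values. The Cauchy–Schwarz inequality gives

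$$\mu_O\le\frac{d-j+k}{N-d-k+1}\,\mu_{O\setminus\{i\}}.$$

Iterating, and using $k\le j\le d\le N-d$,

$$\mu_O\le\mu_\emptyset\prod_{i=0}^{k-1}\frac{d-i}{N-d-i}\le\Big(\frac d{N-d}\Big)^k\mu_\emptyset.$$

Summing over $O$ yields $\|z\|^2\le\kappa^j\mu_\emptyset$.

Let $J$ extend functions on $j$-tuples of distinct elements of $[d]$ by zero, and let $\Pi$ be the orthogonal projection onto $H$. Then $\Pi J$ maps into $H^0$, and its adjoint is restriction. We have just shown that this adjoint is bounded below by $\kappa^{-j/2}$ on $H^0$. Hence $v=\Pi J\phi$ for some $\phi$ with $\|\phi\|^2\le\kappa^j\|v\|^2$.

*Conclusion.* Since $\Pi$ commutes with $S_N$, we have $u=\Pi M_j\phi$. So $\lambda\le\kappa^j\|M_j\|^2$. For $j=1$, the identity $\|v\|^2=\phi^TA\phi$ gives $\lambda\le\lambda_1$. This proves the bound.

Under the additional hypotheses, (3) holds with equality. So $\|\Phi\|=1$ everywhere, and only subspaces with $j=1$ contribute to $\Phi$. In those, $g(\xi)=\sum_r\phi_r\hat g(\xi(r))$, and $\hat g$ sums to zero. □

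If $K$ is invariant under renaming words, as polynomial and RBF kernels are, then $\gamma_G(K)$ does not depend on $G$. The bound then holds for each single assignment, however the kernel is tuned.

## 4. THE OPTIMAL KERNEL FOR BINARY DOCUMENTS

In this section documents are sets of $l=d\ge2$ words. The quantities $a$ and $c$ from [9] now have a direct meaning. They are the expected numbers of words shared by two independent, uniformly random positive documents, and by two negative ones. Define the *overlap* of the concept as

$$\theta=\kappa\,\frac{\max(a,c)}{l-1}.$$

A small $\theta$ expresses what [9] calls heterogeneous use of terms.

**Lemma 2 (Word Combinations in Binary Documents).** *If $P$ and $Q$ are uniform on their classes, then $\lambda_1=\kappa D/l$ and $\lambda_j\le j^2\theta^{j-1}\lambda_1$.*

PROOF. The first claim follows from $M_1=\vec v\,\vec1^T/l$. Write $(l)_j=l(l-1)\cdots(l-j+1)$, and let $x$ and $x'$ be uniform positive and negative documents. All columns of $M_j$ are equal, so

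$$\|M_j\|^2=\frac1{(l)_j}\sum_{\vec w\in\Omega_j}\big(\Pr(\vec w\subseteq x)-\Pr(\vec w\subseteq x')\big)^2.\tag{4}$$

Obtain $z$ from $x$ by deleting $p_i-m_i$ random words of $x\cap G_i$ for each $i$. Deleting $n_i-m_i$ words of $x'\cap G_i$ gives a set with the same distribution. So both

$$u_+(\vec w)=\Pr(\vec w\subseteq x)-\Pr(\vec w\subseteq z),\qquad u_-(\vec w)=\Pr(\vec w\subseteq x')-\Pr(\vec w\subseteq z)$$

are non-negative, and each summand in (4) is at most $u_+^2+u_-^2$.

For $w\in G_i$, let $\rho(w)=p_i/f_i$ and $\epsilon(w)=(p_i-m_i)/p_i$, with $0/0=0$. A union bound gives $u_+(\vec w)\le\Pr(\vec w\subseteq x)\sum_k\epsilon(w_k)$. Also $\Pr(\vec w\subseteq x)\le\prod_k\rho(w_k)$. By Cauchy–Schwarz and symmetry,

$$\sum_{\vec w}u_+^2\le j^2\sum_{\vec w}\Pr(\vec w\subseteq x)^2\epsilon(w_1)^2\le j^2\,\mathbb E\sum_{\vec w\subseteq x}\epsilon(w_1)^2\prod_{k=1}^j\rho(w_k).$$

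Every positive $x$ satisfies $\sum_{w\in x}\rho(w)=a$. For fixed $w_1$, Maclaurin's inequality therefore bounds the sum of $\rho(w_2)\cdots\rho(w_j)$ by $(l-1)_{j-1}\,(a/(l-1))^{j-1}$. The remaining sum is

$$\sum_{w\in x}\epsilon(w)^2\rho(w)=\sum_i\frac{(p_i-m_i)^2}{f_i}.$$

The same argument applies to $u_-$, with $c$ and $n_i$. Since $(p_i-m_i)^2+(n_i-m_i)^2=(p_i-n_i)^2$, equation (4) gives

$$\|M_j\|^2\le j^2\Big(\frac{\max(a,c)}{l-1}\Big)^{j-1}\frac Dl.\qquad\square$$

Let $\Gamma(\theta)=\sup_{j\ge1}j^2\theta^{j-1}$. Since $j^2\le4^{j-1}$, with equality at $j=2$, we have $\Gamma(\theta)=1$ exactly when $\theta\le1/4$.

**Theorem 1 (Optimality of the Linear Kernel).** *For TCat-concepts on binary documents:*

1. *$\gamma^{*2}\le\Gamma(\theta)\,\gamma(K_{lin})^2$. In particular, if $\theta\le1/4$, then $K_{lin}$ is optimal and*
$$\gamma^{*2}=\frac1{l(1-l/N)}\sum_i\frac{(p_i-n_i)^2}{f_i}.$$
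2. *If $\theta<1/4$, every optimal kernel is a multiple of $K_{lin}$.*
3. *For every $\theta_0\in(0,1)$, there is a sequence of concepts with $\theta\to\theta_0$ and $\gamma^{*2}/\gamma(K_{lin})^2\to\Gamma(\theta_0)$.*

PROOF. By (2), $\gamma(K_{lin})^2=\kappa D/l$. Part 1 follows from Lemmas 1 and 2.

For part 2, apply the equality case of Lemma 1. The coordinates of $\Phi$ do not depend on the order of the words. Averaging over orders shows that each has the form $\vec b\cdot\vec x$ with $\vec b\perp\vec1$. So $K(\vec x,\vec x')=\vec x^TS\vec x'$, where $S$ is symmetric, $S\vec1=0$, and $\vec x^TS\vec x$ is the same for all documents.

Compare four documents that have $l-2$ words in common and contain one of $u,u'$ and one of $w,w'$. This gives

$$S_{uw}-S_{uw'}-S_{u'w}+S_{u'w'}=0$$

for any four distinct words. Hence the off-diagonal entries have the form $S_{uw}=\beta_u+\beta_w$. From $S\vec1=0$ we get $S_{ww}=-(N-2)\beta_w-\sum_u\beta_u$, and thus

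$$\vec x^TS\vec x=(2l-N)\,\vec\beta\cdot\vec x-l\sum_u\beta_u.$$

Since $a\ge l^2/N$, we have $l/N<\theta<1/4$. So $\vec\beta$ is constant, and $S$ is a multiple of $I-\vec1\vec1^T/N$.

For part 3, take $TCat([l:l-1:f],[0:1:N-f])$ with $f=\lceil l/\theta_0\rceil$, $N=l^2$, and $l\to\infty$. Then $\theta\to\theta_0$ and $\gamma(K_{lin})^2\sim\theta_0/l^2$. Fix a $j$ attaining $\Gamma(\theta_0)$. Let $K_j$ have one indicator feature for each set of $j$ words, so that $R^2=\binom lj$. The sum of the $\binom fj$ features inside $G_1$ equals $\binom lj$ on positive documents and $(1-\frac jl)\binom lj$ on negative ones. Therefore

$$\gamma(K_j)^2\ge\frac{j^2}{l^2}\binom lj\Big/\binom fj\sim\frac{j^2\theta_0^j}{l^2}.$$

Part 1 and the continuity of $\Gamma$ on $(0,1)$ give the matching upper bound. □

**Application to Fitted Concepts.** Joachims [9] fits TCat-concepts to three real tasks. Table 1 evaluates them as concepts on binary documents. All three lie below the threshold, so the linear kernel is the unique optimum for each.

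| task | $l$ | $N$ | $\max(a,c)$ | $\theta$ | least $R^2/\delta^2$ over all kernels |
|---|---|---|---|---|---|
| WebKB "course" | 277 | 38,359 | 64.9 | 0.237 | 36.7 |
| Reuters "earn" | 152 | 27,658 | 28.8 | 0.192 | 27.0 |
| Ohsumed "pathology" | 209 | 38,679 | 3.57 | 0.017 | 1534 |

Table 1: Overlap and optimal normalized inverse margin for the concepts of [9].

## 5. THE OPTIMAL KERNEL FOR TERM FREQUENCIES

When words repeat, a kernel can also rescale their frequencies. Call a kernel *additive* if its features are

$$\Phi_{k,w}(\vec x)=\psi_k(x_w)-\bar\psi_k$$

for some functions $\psi_k$ with $\psi_k(0)=0$. The centering constant $\bar\psi_k=\frac1N\sum_r\psi_k(t_r)$ is the same for all documents. An SVM with such a kernel is a linear SVM on transformed term frequencies. Let $\gamma_{add}$ be the supremum of $\gamma(K)$ over additive kernels.

The comparison of $\gamma_{add}$ with $\gamma^*$ has three steps. The first constructs an additive kernel, the second bounds the contribution of word combinations, and the third weakens the sparsity requirement.

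### 5.1 Step 1: Constructing an Additive Kernel

An *allocation* $\sigma:[d]\to[s]$ records the word set used at each rank. Let $Z_\sigma$ be the $s\times d$ matrix with ones at $(\sigma(r),r)$ and zeros elsewhere. The allocation is positive if $Z_\sigma\vec t=\vec p$, and negative if $Z_\sigma\vec t=\vec n$. Let $\mathcal D$ be the convex hull of all $Z_\sigma-Z_{\sigma'}$ with $\sigma$ positive and $\sigma'$ negative. With $F=\mathrm{diag}(f_i)$, put

$$\mathcal N(\Delta)=\|F^{-1/2}\Delta A^{-1/2}\|,\qquad V=\min_{\Delta\in\mathcal D}\mathcal N(\Delta).$$

Every $\Delta\in\mathcal D$ satisfies $\Delta\vec t=\vec p-\vec n$. Hence $V^2\ge D/\|\vec t\|^2>0$.

**Lemma 3 (Margin of Additive Kernels).** *Some additive kernel with at most $s-1$ functions $\psi_k$ has $\gamma(K)\ge V$.*

PROOF. Choose a minimizer $\Delta^*$. By convexity it may be averaged over permutations of ranks with equal frequency, so that such ranks have equal columns.

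Consider $\mathrm{tr}(SA^{-1/2}\Delta^TF^{-1}\Delta A^{-1/2})$ for $\Delta\in\mathcal D$ and positive semidefinite $S$ of trace one. It is convex in $\Delta$ and linear in $S$. By the minimax theorem, some $S^*$ makes it at least $V^2$ for all $\Delta\in\mathcal D$. At $\Delta^*$, this forces the range of $S^*$ into the top eigenspace of $A^{-1/2}\Delta^{*T}F^{-1}\Delta^*A^{-1/2}$.

The rows of $\Delta^*$ add up to the zero vector, so its rank is at most $s-1$. Hence

$$A^{-1/2}S^*A^{-1/2}=\sum_{k=1}^{s-1}\phi_k\phi_k^T$$

with each $\phi_k$ in the range of $A^{-1}\Delta^{*T}$. Since $A^{-1}=I+\vec1\vec1^T/(N-d)$, each $\phi_k$ is constant on ranks of equal frequency. So $\psi_k(t_r)=\phi_k(r)$ defines an additive kernel. Its squared radius is $\sum_k\phi_k^TA\phi_k=1$.

Take a difference of points in the two hulls. There is a $\Delta\in\mathcal D$ such that, for all $k$ and $i$, its coordinates $(k,w)$ with $w\in G_i$ sum to $(\Delta\phi_k)_i$. By Cauchy–Schwarz, its squared length is at least $\sum_k\phi_k^T\Delta^TF^{-1}\Delta\phi_k\ge V^2$. □

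### 5.2 Step 2: Bounding the Contribution of Word Combinations

Define the *density* $\rho=\max_i\max(p_i,n_i)/f_i$. Note that $d\le l\le\rho N$.

**Lemma 4 (Word Combinations with Term Frequencies).** *Let $\rho\le1/7$. For any jointly distributed positive $\sigma$ and negative $\sigma'$,*

$$\gamma^*\le\max\Big\{\mathcal N\big(\mathbb E(Z_\sigma-Z_{\sigma'})\big),\ \sqrt{8\rho}\,\beta\Big\},\qquad\beta=\big\|F^{-1/2}\,\mathbb E|Z_\sigma-Z_{\sigma'}|\big\|.$$

PROOF. Let $P$ draw $\sigma$ and then a uniform $\xi\in\Omega_d$ with $\xi(r)\in G_{\sigma(r)}$ for all $r$. Define $Q$ likewise from $\sigma'$.

Let $U_\sigma$ be the $N\times d$ matrix with entry $1/f_{\sigma(r)}$ at $(w,r)$ if $w\in G_{\sigma(r)}$, and zero otherwise. It is $F^{-1/2}Z_\sigma$ followed by the isometry with columns $\vec1_{G_i}/\sqrt{f_i}$. Therefore

$$\|U_\sigma\|^2,\|U_{\sigma'}\|^2\le\rho,\qquad\big\|\mathbb E|U_\sigma-U_{\sigma'}|\big\|=\beta,\qquad\lambda_1=\mathcal N\big(\mathbb E(Z_\sigma-Z_{\sigma'})\big)^2.$$

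The matrix $M_j$ is a submatrix of $\mathbb E(U_\sigma^{\otimes j}-U_{\sigma'}^{\otimes j})$ with rescaled rows. A row with $k_i$ words from $G_i$ is multiplied by $\prod_if_i^{k_i}/(f_i)_{k_i}$. Non-zero rows of the submatrix have $k_i\le\rho f_i$, so this factor is at most $(1-\rho)^{-(j-1)}$. Next,

$$U_\sigma^{\otimes j}-U_{\sigma'}^{\otimes j}=\sum_{k=1}^jU_\sigma^{\otimes(k-1)}\otimes(U_\sigma-U_{\sigma'})\otimes U_{\sigma'}^{\otimes(j-k)}.$$

Divide the expectation of the $k$-th term into blocks according to its $k$-th tensor factor. Block $(w,r)$ has norm at most $\rho^{(j-1)/2}\,\mathbb E|U_\sigma-U_{\sigma'}|(w,r)$. The norm of a block matrix is at most that of any matrix of upper bounds on its block norms. So each term has expectation of norm at most $\rho^{(j-1)/2}\beta$.

Put $\eta=\rho/(1-\rho)^3\le1/4$. Using $\kappa\le1/(1-\rho)$, we obtain for $j\ge2$

$$\lambda_j\le\kappa j^2\eta^{j-1}\beta^2\le4\kappa\eta\beta^2\le8\rho\beta^2.$$

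Lemma 1 completes the proof. □

**Theorem 2 (Optimality of Additive Kernels).** *For any profile and any TCat-concept with $\rho\le1/7$ and $32\rho^2\le D/\|\vec t\|^2$,*

$$\gamma^*=\gamma_{add}=V.$$

*The optimum is attained with at most $s-1$ transformations of the term frequency.*

PROOF. Apply Lemma 4 to a random pair with $\mathbb E(Z_\sigma-Z_{\sigma'})=\Delta^*$. Since $|Z_\sigma-Z_{\sigma'}|\le Z_\sigma+Z_{\sigma'}$, we have $\beta\le2\sqrt\rho$. So $\gamma^{*2}\le\max(V^2,32\rho^2)=V^2$. Lemma 3 gives the converse. □

If all $f_i$ are multiplied by a common factor $k$, then $\rho^2$ is divided by $k^2$ and $D$ only by $k$. So Theorem 2 applies to every Zipf exponent and all occurrence counts once the word sets are large enough.

### 5.3 Step 3: Word Sets of Constant Density

At the price of a rounding term, the word sets need only be a constant factor larger than the occurrence counts. Call $B\subseteq[d]$ a *reserve* if

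$$\sum_{r'\in B,\ r'>r}t_{r'}\ge(s-1)(t_r-1)\qquad\text{for all }r\in[d].$$

A reserve supplies enough low-frequency words to make the counts come out exactly. Let $\mathcal D'\supseteq\mathcal D$ consist of all $Z-Z'$, where $Z,Z'\ge0$ have unit column sums, $Z\vec t=\vec p$, and $Z'\vec t=\vec n$. Put $V'=\min_{\mathcal D'}\mathcal N$ and $f_{min}=\min_i f_i$.

**Theorem 3 (Near-Optimality at Constant Density).** *If $\rho\le1/(8s)$ and $B$ is a reserve, then*

$$V'\le\gamma_{add}\le\gamma^*\le V'+\varepsilon,\qquad\varepsilon=3\sqrt{(|B|+2s)/f_{min}}.$$

PROOF. The lower bound follows from Lemma 3. For the upper bound, let $\Delta=Z-Z'$ attain $V'$. For each rank $r$, choose a coupling $y_r(i,i')$ of the $r$-th columns of $Z$ and $Z'$ with $y_r(i,i)=\min(Z_{ir},Z'_{ir})$. Define linear maps

$$L_\pm(y)_{ir}=\sum_{i'\ne i}\big(y_r(i,i')\pm y_r(i',i)\big).$$

Then $L_-(y)=\Delta$ and $L_+(y)=|\Delta|$.

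The array $y$ lies in the polytope of non-negative arrays with

$$\sum_{i,i'}y_r(i,i')=1,\qquad\sum_{r,i'}t_ry_r(i,i')=p_i,\qquad\sum_{r,i}t_ry_r(i,i')=n_{i'}.$$

Draw a random vertex of this polytope with mean $y$. There are $d+2s$ equations, so the vertex has at most $d+2s$ non-zero entries. Thus all but at most $2s$ ranks select a single pair $(i,i')$. For such ranks outside $B$, set $(\sigma(r),\sigma'(r))=(i,i')$.

Complete $\sigma$ on the other ranks in increasing order of $r$. The unused counts are non-negative integers. When rank $r$ is placed, their total is at least

$$t_r+(s-1)(t_r-1)>s(t_r-1).$$

So some word set has room for $t_r$. At the end no count is unused, and $\sigma$ is positive. Complete $\sigma'$ in the same way.

The pair $(\sigma,\sigma')$ differs from the vertex on at most $|B|+2s$ ranks, and the columns of $L_\pm$ have length at most $\sqrt2$. Put $\varepsilon_0=\sqrt{8(|B|+2s)}$. In Frobenius norm, $\mathbb E(Z_\sigma-Z_{\sigma'})$ is then within $\varepsilon_0$ of $\Delta$, and $\mathbb E|Z_\sigma-Z_{\sigma'}|$ is within $\varepsilon_0$ of $|\Delta|$.

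Since $s\ge2$, we have $\kappa\le16/15$. The first term of Lemma 4 is therefore at most $V'+\varepsilon_0\sqrt{\kappa/f_{min}}\le V'+\varepsilon$. For the second term,

$$\big\|F^{-1/2}|\Delta|\big\|\le\|F^{-1/2}\Delta\|_{Frob}\le\sqrt s\,V'.$$

So $\sqrt{8\rho}\,\beta\le\sqrt{8\rho}\,(\sqrt s\,V'+\varepsilon)\le V'+\varepsilon$. □

### 5.4 Clipping and Zipf's Law

A near-optimal transformation can be given explicitly. For $\tau\ge1$, let $K_\tau$ be the additive kernel with the single function $\psi(t)=\min(t,\tau)$. Let $h=\sum_i(p_i-m_i)$ be the number of occurrences by which the classes differ. Let $f_+$ and $f_-$ be the total sizes of the word sets with $p_i>n_i$ and with $p_i<n_i$. Assume $\rho<1$, and put

$$\phi_r=\min(t_r,\tau),\qquad\bar\phi=\frac1N\sum_r\phi_r<1,\qquad\vec q=\frac{A\phi}{\tau-\bar\phi}.$$

Then $0\le q_r\le\phi_r/\tau$, and $q_r=1$ whenever $t_r\ge\tau$. The product $\vec q\cdot\vec t$ is continuous in $\tau$, equals $l$ at $\tau=1$, and tends to zero. Choose $\tau$ with $\vec q\cdot\vec t=h$, and set $\omega=\|A^{-1/2}\vec q\|$.

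**Theorem 4 (Clipped Term Frequencies).** *Under the hypotheses of Theorem 3,*

$$\omega\sqrt{1/f_++1/f_-}\ \le\ \gamma(K_\tau)\ \le\ \gamma^*\ \le\ \omega\sqrt D/h+\varepsilon.$$

*If exactly one word set has $p_i>n_i$ and exactly one has $p_i<n_i$, then $\gamma^*\le\gamma(K_\tau)+\varepsilon$.*

PROOF. Take a positive $\sigma$ and a negative $\sigma'$. Let $\vec y$ be the sum of the rows of $Z_\sigma-Z_{\sigma'}$ with $p_i>n_i$. Then $y_r\le1$ and $\vec y\cdot\vec t=h$. The vector $\vec t-\phi$ is non-negative and supported where $q_r=1$. Therefore

$$\vec y\cdot\phi=h-\vec y\cdot(\vec t-\phi)\ge h-\vec q\cdot(\vec t-\phi)=\vec q\cdot\phi.$$

So every difference of points in the two hulls sums to at least $\vec q\cdot\phi$ over these $f_+$ words. Symmetrically, it sums to at most $-\vec q\cdot\phi$ over the $f_-$ words with $p_i<n_i$. Since $R^2=\phi^TA\phi$, we have $\vec q\cdot\phi/R=\omega$. Cauchy–Schwarz gives the lower bound.

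For the upper bound, take

$$Z=\frac{(\vec p-\vec m)\,\vec q^{\,T}}h+\frac{\vec m\,(\vec1-\vec q)^T}{l-h},$$

omitting the second term if $h=l$. Define $Z'$ likewise with $\vec n$. Then $Z-Z'=(\vec p-\vec n)\vec q^{\,T}/h$ lies in $\mathcal D'$. So $V'\le\omega\sqrt D/h$, and Theorem 3 applies. In the special case, $D=h^2(1/f_++1/f_-)$. □

**Corollary 1 (Classical Zipf Law).** *Let $t_r=\lfloor d/r\rfloor$ and $d\to\infty$. Suppose that $s$ is fixed, $\rho\le1/(8s)$, $f_{min}=\Theta(N)$, and $h/l\to\alpha\in(0,1)$. Then*

$$\gamma(K_{lin})^2=\Theta\Big(\frac{\log^2l}N\Big),\qquad\gamma^{*2}=\frac{l^{\alpha+o(1)}}N,\qquad\frac{\gamma_{add}}{\gamma^*}\to1.$$

*The ratio $\gamma(K_\tau)/\gamma^*$ is bounded away from zero. In the special case of Theorem 4 it tends to one.*

PROOF. We have $l\sim d\ln d$, $\vec t^{\,T}\!A\vec t=\Theta(d^2)$, and $D=\Theta(h^2/N)$. The first claim follows from (2).

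To build a reserve, let $I_k=\{r:2^k\le t_r<2^{k+1}\}$. These are the integers in $(d/2^{k+1},d/2^k]$. Put $4s$ ranks from each $I_k$ into $B$, or all of them if there are fewer. Also add the ranks $4s,\dots,r_0$, where the constant $r_0$ satisfies $\sum_{r=4s}^{r_0}1/r\ge s$. There are three cases to check.

- If $t_r=1$, the reserve condition is trivial.
- If $r\ge4s$ lies in $I_k$ with $k\ge1$, then $|I_{k-1}|\ge r\ge4s$. So $B\cap I_{k-1}$ has total frequency at least $s2^{k+1}>st_r$.
- If $r<4s$, the added ranks have total frequency at least $sd-r_0\ge(s-1)d$.

So $B$ is a reserve, and $\varepsilon^2=O((\log d)/N)$.

Let $y=d/\tau$. Then $q_r\le\min(1,y/r)$, and $q_r=1$ for $r\le y/2$. Substituting into $\vec q\cdot\vec t=h$ gives

$$\ln(y/2)-1\le h/d\le\max(\ln y,0)+3.$$

Hence $y=d^{\alpha+o(1)}$. The same bounds on $q_r$ give $\omega^2=\Theta(\|\vec q\|^2)=\Theta(y)$. Thus $\varepsilon=o(\omega/\sqrt N)$, and Theorems 3 and 4 give the remaining claims. □

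This is a formal counterpart of the observation in [14]. Transforming the frequencies gains a power of $l$, and all further changes of kernel gain a factor of $1+o(1)$.

## 6. FROM MARGINS TO ERROR RATES

Since (1) is only an upper bound, a non-linear kernel might still have a much smaller error. The next result excludes this for the usual kernels, provided that documents contain enough neutral words. Call a learner *overlap-based* if it sees only the training labels and the inner products among the training and test documents. On binary documents this includes the SVM with any kernel that is invariant under renaming words, even one selected by cross-validation.

**Theorem 5 (Error of Overlap-Based Learners).** *Consider binary documents with $\rho\le1/2$ and $p_s=n_s=l_0>0$. Let $k=\lfloor\min(l_0/(2D),\,f_s/l_0)\rfloor$, and suppose $n\ge k\ge2$. For every overlap-based learner and every assignment, there is a distribution on correctly labeled documents for which the expected error after $n$ examples is at least*

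$$\frac{k-1}{2e(n+1)}.$$

PROOF. For each labeling in $\{-1,+1\}^k$, we build $k$ documents with these labels whose inner products do not depend on the labeling.

For each $i<s$, give all documents the same $m_i$ words of $G_i$. If $b_i=|p_i-n_i|>0$, the rest of $G_i$ contains $r_i=\lfloor(f_i-m_i)/b_i\rfloor\ge f_i/(2b_i)$ disjoint packs of $b_i$ words. Independently of the labeling, split the documents into at most $r_i$ blocks of size at most $\lceil k/r_i\rceil$, with one pack per block. Give the pack to those documents of the block whose class needs $b_i$ more words. To each pair in the block that does not share the pack, give $b_i$ fresh common words from $G_s$. Every pair in a block has now gained overlap exactly $b_i$.

A document receives at most $\sum_ib_ik/r_i\le2kD\le l_0$ words from $G_s$. Fill it up to $l_0$ with fresh private words. This uses at most $kl_0\le f_s$ words in total.

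Draw the labeling uniformly. Give probability $1/(n+1)$ to each of the first $k-1$ documents, and the remainder to the last. Each of the first $k-1$ is missing from the training set with probability at least $1/e$. Its label is then independent of all that the learner sees. So the bound holds on average over the labelings, and hence for one of them. □

If $l_0$ is a constant fraction of $l$ and $f_s\ge l_0^2/(2D)$, this bound has order $l/(Dn)$. By (1) and (2), the linear SVM attains that order.

## 7. LIMITATIONS AND OPEN QUESTIONS

First, the results concern noise-free concepts and documents with a common profile. Word order is not part of the model.

Second, the kernel in Definition 2 has no information about the assignment. Document frequencies, feature selection, and pretrained embeddings can supply such information, and nothing here limits their benefit.

Third, the results for term frequencies are less complete than those for binary documents. Their density conditions are not claimed to be sharp, and the three fitted concepts do not satisfy them. Table 1 instead treats the fitted counts as counts of distinct words. For Zipf exponents above one, as used in [9], Theorem 2 applies to large word sets, but the rounding term of Theorem 3 need not be negligible. Exact optimality of additive kernels at constant density remains open.

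Finally, Theorem 5 concerns worst-case distributions and overlap-based learners. For other kernels, the optimality proved here is optimality of the margin.

## 8. RELATED WORK

TCat-concepts, the quantities $a$ and $c$, and the margin analysis of the linear kernel are due to Joachims [9]. Noise and TFIDF weighting are treated in [10]. The empirical comparison of kernels with frequency transformations is from [14]. Saturating term frequencies is an established idea, which Robertson and Walker [16] motivate by the 2-Poisson model. What is new here is its optimality against all kernels.

Ben-David, Eiron and Simon [2] showed that most concept classes admit no large-margin embedding. Forster et al. [6] found the optimal margin exactly for singletons and asymptotically for half intervals. Linial and Shraibman [15] characterized it, up to a constant factor, by discrepancy. A binary TCat-concept with two word sets is a permutation-invariant partial function. The communication complexity of such functions is studied in [7, 8], where the estimates do not identify an optimal embedding. Theorem 1 gives the exact value and the unique optimal kernel for any number of word sets, up to a sharp threshold.

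The closest work in method is that of Kothari and Livni [12]. They use the Johnson scheme to describe the invariant kernels on a layer of the hypercube as a polytope, and they optimize over it algorithmically. Theorem 1 identifies the optimal vertex for TCat-concepts. Section 5 treats repeated words, where the algebra of invariant matrices is no longer commutative. El Karoui [4] shows that certain smooth kernels behave linearly on high-dimensional random data. His result is asymptotic and concerns a fixed kernel function.

Several tools are borrowed. Inequality (3) is a weighted spectral bound of the kind used in [6], and $\|T\|^2$ is a form of the group alignment of Abbe and Boix-Adserà [1]. The space $H$ is the analogue for ordered tuples of the harmonic polynomials on a slice [5]. The vertex argument in Theorem 3 follows Lenstra, Shmoys and Tardos [13]. Theorem 5 combines the idea of uninformative inner products [11] with the type of distribution used in [3].

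## 9. SUMMARY AND CONCLUSIONS

The TCat model predicts which representation of text is best, in addition to showing that the linear one is adequate. For binary documents, heterogeneous use of terms makes the linear kernel exactly optimal, up to the sharp overlap threshold 1/4. For repeated words and large word sets, the optimum is a linear kernel on transformed frequencies. Under the classical Zipf law and the conditions of Corollary 1, clipping attains the optimal order of the margin, which raw frequencies miss by a power of the document length.
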